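# Optimal Rates for Noisy Matrix Completion under Informative Missingness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Niu, Xu and Zhu (2026) describe an $n\times p$ data matrix and its missingness pattern by two low-rank models with shared embeddings. For latent dimension $K$ and observation probabilities between $\pi_-$ and $\pi_+$, their main theorem gives mean squared error of order $(\pi_+/\pi_-^2)K/(n\wedge p)$. It requires an accurate initialization, correct latent dimensions and $\pi_-\gtrsim(n\wedge p)^{-1/2}$. We give a projected gradient method that converges linearly from the zero matrix to mean squared error of order $K/\{\pi_-(n\wedge p)\}$. This rate is minimax optimal and contains no logarithm, no condition number and no factor $\pi_+/\pi_-$. It holds at every sample size and allows over-specified dimensions. We also prove that the shared structure can improve the rate for the target matrix: apart from intercepts and a small core matrix, the noise is paid for only in the latent directions that are not shared.

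## 1 Introduction

In noisy matrix completion, a low-rank target matrix is estimated from a few corrupted entries. Which entries are seen is often informative, as when users choose what to rate. Chen et al. (2026) capture this with a linear low-rank model for the data and a logistic low-rank model for the missingness, whose row and column spaces may overlap.

Their main result, Theorem 3, is a local convergence guarantee for gradient descent on the factors. It needs at least of order $\sqrt n$ observations per row of a square matrix, and its error carries the heterogeneity factor $\pi_+/\pi_-$. They list the sampling requirement and over-specified dimensions as open problems. They also note that inverse probability weighting (IPW) removes $\pi_+/\pi_-$ when the probabilities are known, whereas the available bound with estimated probabilities retains it.

The scaling $\pi_+/\pi_-^2$ also appears in the analyses of the two individual models (Klopp, 2015; Ma et al., 2020; Chen and Li, 2022). Mao et al. (2021) introduced IPW with a low-rank logistic model, and theirs is the closest earlier procedure to ours. The balancing weights of Wang et al. (2021) avoid the heterogeneity factor for the slow, square-root rate, but their fast rate assumes nearly homogeneous sampling. Semi-random completion (Cheng and Ge, 2018; Kelner et al., 2024) permits arbitrary probabilities above a floor, at the cost of logarithms and higher powers of the rank. Huang and Gu (2026) and Cui and Xu (2026) give refined local analyses of gradient descent for a single generalized low-rank model. They obtain row-wise guarantees, which we do not, under conditions on the signal strength and the starting point.

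We improve the theorem of Chen et al. in three ways, keeping their model and error metric but changing the losses and the iteration. First, we remove the conditions on sample size and initialization, and we allow over-specified dimensions. Second, we remove $\pi_+/\pi_-$ for both matrices, which gives the minimax rate. Third, we show that sharing can improve the rate for the target matrix by an unbounded factor when the signal is weak relative to the noise.

Several ingredients are borrowed. The exponential loss comes from boosting (Friedman et al., 2000), and Vuffray et al. (2016) used the constant variance of its score for Ising models. Zhao (2019) and Tan (2020) fit propensities with losses chosen for the later weighting. Our iteration is the rank-$k$ Frank–Wolfe step of Allen-Zhu et al. (2017) without its trace-norm constraint. To avoid logarithms we combine trimming (Feige and Ofek, 2005; Le et al., 2017) with nonbacktracking walk counts (Benaych-Georges et al., 2020). The step that joins the two sub-models is Lemma 7, which shows that the exponential loss controls both the logits and the square roots of the inverse probability weights.

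Section 2 recalls the model, Section 3 describes the estimators and Section 4 states their guarantees. Section 5 discusses what remains open. The proofs are in the appendices.

## 2 The Joint Low-Rank Model

The data matrix is $Y\in\mathbb R^{n\times p}$, and $Z_{ij}\in\{0,1\}$ indicates whether $Y_{ij}$ is observed.

**Notation.** We write $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$, $\|\cdot\|_\infty$ and $\|\cdot\|_{2,\infty}$ for the Frobenius, operator, nuclear, largest-entry and largest-row norms. The $k$-th singular value is $\sigma_k(\cdot)$. Put $N=n+p$ and $J=I_p-1_p1_p^\top/p$, and let $[x]_a$ be $x$ clipped to $[-a,a]$. The product $\circ$, and square roots and minima of weight matrices, are entrywise. A nearest point of a closed set $\mathcal A$ in Frobenius norm is denoted by $\mathcal P_{\mathcal A}(\cdot)$. The constants $c,C>0$ are absolute unless stated otherwise.

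### 2.1 The Shared Linear Structure

With $\sigma(x)=(1+e^{-x})^{-1}$, the model is
$$
Y=\Theta_1+E,\qquad Z_{ij}\overset{\rm ind.}{\sim}{\rm Bernoulli}(\sigma(\Theta_{2,ij})),\qquad \Theta_m=GL_mR_m^\top H^\top+\alpha_m1_p^\top\quad(m=1,2).\tag{1}
$$
Here $G\in\mathbb R^{n\times r}$, $H\in\mathbb R^{p\times s}$, $L_m\in\mathbb R^{r\times K_m}$, $R_m\in\mathbb R^{s\times K_m}$ and $\alpha_m\in\mathbb R^n$. Writing $K=K_1\vee K_2$, the dimensions satisfy $K_m\ge1$, $K\le r,s\le K_1+K_2$, $r<n$ and $s<p$. The parameters are collected in $\Xi$, and a star marks true values. The target matrix has $r-K_2$ row directions and $s-K_2$ column directions that it does not share with the missingness.

### 2.2 Identifiability

The following normalization of Chen et al. identifies the factors up to rotations. We do not need it to estimate $\Theta_1$ and $\Theta_2$.

**Condition 1.** $G^\top G=nI_r$, $H^\top H=pI_s$ and $H^\top1_p=0$. For $m=1,2$, the matrices $L_m^\top L_m$ and $R_m^\top R_m$ are equal and nonsingular. Both $(L_1\ L_2)$ and $(R_1\ R_2)$ have full row rank.

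Under Condition 1, let $\sigma_{m+}$ and $\sigma_{m-}$ be the extreme singular values of $L_{m*}$. Put $\sigma_+=\sigma_{1+}\vee\sigma_{2+}$, $\sigma_-=\sigma_{1-}\wedge\sigma_{2-}$ and $\kappa_+=\sigma_+/\sigma_-$. Let $\kappa$ be the larger of the condition numbers of $(L_{1*}\ L_{2*})$ and $(R_{1*}\ R_{2*})$. The error metric of Chen et al. is
$$
\begin{aligned}
e^2(\Xi)=\min\Big\{&p\sigma_+^4\|G-G_*O_G\|_F^2+n\sigma_+^4\|H-H_*O_H\|_F^2+\sum_m p\|\alpha_m-\alpha_{m*}\|_2^2\\
&+\sum_m np\,\sigma_{m+}^2\big(\|L_m-O_G^\top L_{m*}O_m\|_F^2+\|R_m-O_H^\top R_{m*}O_m\|_F^2\big)\Big\},
\end{aligned}
$$
where the minimum is over orthogonal $O_G,O_H,O_1,O_2$.

## 3 Model Estimation

Like Chen et al., we take bounds $M_m>0$ on $\|\Theta_{m*}\|_\infty$ as known and set $\pi_-=e^{-M_2}/2$.

### 3.1 Loss Functions

The logistic likelihood has score variance as large as $\pi_+$ and curvature as small as $\pi_-$, which produces the factor $\pi_+/\pi_-^2$. We replace it by an exponential loss. Let $f(x)=4e^{(M_2-x)/2}$ on $[-M_2,M_2]$, continued beyond each endpoint by its second-order Taylor polynomial. Then $f>0$ and $1\le f''\le e^{M_2}$. With $z_{ij}=2Z_{ij}-1$, define
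$$
\ell_2(\Theta)=\sum_{i,j}f(z_{ij}\Theta_{ij}),\qquad W(\Theta)_{ij}=\frac{Z_{ij}}{\sigma([\Theta_{ij}]_{M_2})}\in[0,\pi_-^{-1}].
$$
Every entry of $\nabla\ell_2(\Theta_{2*})$ has mean zero and variance $2/\pi_-$, whatever its observation probability. For weights $W$ that vanish off the observed entries, define
$$
\ell_1(\Theta;W)=\frac12\sum_{i,j}W_{ij}(Y_{ij}-\Theta_{ij})^2+\frac1{\pi_-}\sum_{i,j}(|\Theta_{ij}|-2M_1)_+^2 .
$$
When $0\le W_{ij}\le\pi_-^{-1}$, both losses are nonnegative and convex with $(3/\pi_-)$-Lipschitz gradients.

### 3.2 Estimation of the Joint Model

For a loss $\ell$ and a closed set $\mathcal A$, let ${\rm PGD}(\ell,\mathcal A)$ be the $T$-th iterate of
$$
\Theta^0=0,\qquad \Theta^{t+1}=(1-\eta)\Theta^t+\eta\,\mathcal P_{\mathcal A}\big(\Theta^t-24\nabla\ell(\Theta^t)\big),\qquad\eta=\pi_-/144.\tag{2}
$$
Let $\mathcal A_k$ be the set of matrices of rank at most $k$. Projection onto it is a truncated singular value decomposition (SVD).

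**Algorithm 1.**

1. Compute $\hat\Theta_2={\rm PGD}(\ell_2,\mathcal A_{K_2+1})$ and $\hat W=W(\hat\Theta_2)$.
2. Compute $\hat\Theta_1={\rm PGD}(\ell_1(\cdot\,;\hat W),\mathcal A_{K_1+1})$.
3. Set $\hat\alpha_m=\hat\Theta_m1_p/p$ and $\hat A_m=\hat\Theta_mJ$. Let $U$ hold the leading $r$ left singular vectors of $(\hat A_1\ \hat A_2)$, and $V$ the leading $s$ of $(\hat A_1^\top\ \hat A_2^\top)$. Set $\hat G=\sqrt nU$ and $\hat H=\sqrt pV$.
4. Let $P_m\Sigma_mQ_m^\top$ be the rank-$K_m$ truncated SVD of $U^\top\hat A_mV/\sqrt{np}$. Set $\hat L_m=P_m\Sigma_m^{1/2}$ and $\hat R_m=Q_m\Sigma_m^{1/2}$.

Steps 3 and 4 define $\hat\Xi$. The algorithm uses neither $\pi_+$ nor the noise level.

### 3.3 Refitting along the Shared Directions

The target matrix can be refitted with the embeddings learned from $Z$. Let $M_0$ bound the squared row norms of $G_*$ and $H_*$, and let $U_2,V_2$ hold the leading $K_2$ left and right singular vectors of $\hat A_2$. Project $\sqrt nU_2$ onto $\{G:\|G\|_{2,\infty}^2\le M_0\}$ to get $\bar G$. Project $\sqrt pV_2$ onto $\{H:\|H\|_{2,\infty}^2\le M_0,\ H^\top1_p=0\}$ to get $\bar H$. With $P$ and $Q$ the orthogonal projectors onto their column spaces, put
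$$
\bar{\mathcal A}=\big\{\Theta:\ {\rm rank}\big((I-P)\Theta J\big)\le r-K_2,\ \ {\rm rank}\big(P\Theta(J-Q)\big)\le s-K_2\big\}.
$$
The four terms of
$$
\Theta=\Theta(I-J)+P\Theta Q+(I-P)\Theta J+P\Theta(J-Q)\tag{3}
$$
are orthogonal, so projection onto $\bar{\mathcal A}$ takes two truncated SVDs.

To obtain weights $\bar W$, rescale each row of $\hat W$ whose sum exceeds $2p$ to have sum $2p$. Then rescale each column whose sum exceeds $2n$ to have sum $2n$. The refitted estimator is $\bar\Theta_1={\rm PGD}(\ell_1(\cdot\,;\bar W),\bar{\mathcal A})$.

## 4 Theoretical Results

**Assumption 1 (Data generating process).** The data follow (1) with $\|\Theta_{m*}\|_\infty\le M_m$ for $m=1,2$. The entries of $E$ are independent of each other and of $Z$, and $\mathbb Ee^{tE_{ij}}\le e^{b^2t^2/2}$ for all real $t$.

This is implied by Assumption 1 of Chen et al. It imposes no incoherence or full-rank condition, so the dimensions in use may exceed the true ones.

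### 4.1 Error Bound for the Joint Model

For comparison, fix the loss weight and step size of Chen et al., and let $b,M_1=O(1)$. Their Theorem 3 assumes $\pi_+\gtrsim N^{-1}\log^2N$ and
$$
n\wedge p\gtrsim\frac{\kappa^4\kappa_+^4}{\sigma_{1+}^4\wedge\sigma_{2+}^4}\cdot\frac{\pi_+K}{\pi_-^3},\qquad \frac{e^2(\Xi^0)}{np}\lesssim\frac{\pi_-(\sigma_{1+}^4\wedge\sigma_{2+}^4)}{\kappa^2\kappa_+^2}.
$$
It concludes that, with high probability,
$$
e^2(\Xi^t)\le3\big(1-c\kappa^{-2}\kappa_+^{-2}\pi_-\big)^te^2(\Xi^0)+C\kappa^2\kappa_+^2\,\frac{\pi_+}{\pi_-}\cdot\frac{KN}{\pi_-}.\tag{4}
$$
Our main result needs none of these three hypotheses.

**Theorem 1.** *Suppose that Assumption 1 holds, run Algorithm 1 with any $T\ge0$, and put*
$$
\varepsilon_T^2=\Big(1-\frac{\pi_-}{288}\Big)^T\frac{np}{\pi_-}+\frac{KN}{\pi_-}.
$$
*With probability at least $1-6N^{-2}$:*

*(i) $\|\hat\Theta_1-\Theta_{1*}\|_F^2\le C(b\vee M_1)^2\varepsilon_T^2$ and $\|\hat\Theta_2-\Theta_{2*}\|_F^2\le C\varepsilon_T^2$;*

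*(ii) if $\Xi_*$ satisfies Condition 1, then $e^2(\hat\Xi)\le C(1\vee b\vee M_1)^2\kappa^2\kappa_+^2\,\varepsilon_T^2$.*

For $b,M_1=O(1)$ and $T\ge288\pi_-^{-1}\log(n\wedge p)$, part (i) gives
$$
\frac1{np}\sum_m\|\hat\Theta_m-\Theta_{m*}\|_F^2\lesssim\frac{K}{\pi_-(n\wedge p)}.\tag{5}
$$
Both matrices are therefore estimated consistently whenever $\pi_-(n\wedge p)/K\to\infty$, however slowly. Neither (5) nor the number of iterations depends on a condition number.

Part (ii) divides the statistical error in (4) by $\pi_+/\pi_-$. This matters in every sparse regime of the parameter space of Chen et al. That space has centered $H$ and $\|\alpha_2\|_\infty\le M_2/2$, so every row of $\Theta_{2*}$ has mean at least $-M_2/2$. Hence $\pi_+\ge e^{-M_2/2}$, and the factor removed is at least $(2/\pi_-)^{1/2}$.

The next proposition shows that (5) cannot be improved under Assumption 1. Its construction is standard (Koltchinskii et al., 2011; Chen and Li, 2022), and we include it to make the comparison precise.

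**Proposition 2.** *Let $M_2\ge1/2$, and let the noise be $\mathcal N(0,b^2)$ with $b>0$. Put*
$$
\rho_1=\min\{M_1^2np,\ b^2K_1N/\pi_-\},\qquad\rho_2=\min\{np,\ K_2N/\pi_-\}.
$$
*For each $m$ and each estimator $\tilde\Theta_m$, some parameter satisfying Assumption 1 has $\mathbb P(\|\tilde\Theta_m-\Theta_{m*}\|_F^2\ge c\rho_m)\ge1/8$. It can be chosen with all observation probabilities at most $2e\pi_-$.*

For $b,M_1\asymp1$ and $\pi_-(n\wedge p)\ge K$, the minimax rate is thus (5), for every upper bound $\pi_+\ge2e\pi_-$ on the probabilities.

### 4.2 Error Bound for the Refitted Estimator

In the lower bound for $\Theta_1$, the missingness carries no information about the embeddings. When it does, a better rate is available.

**Assumption 2 (Estimable shared directions).** The parameter $\Xi_*$ satisfies Condition 1, with $\|G_*\|_{2,\infty}^2\vee\|H_*\|_{2,\infty}^2\le M_0$, $\sigma_{1+}^2\le M_1/(2M_0)$ and $\|\alpha_{1*}\|_\infty\le M_1/2$. For a sufficiently large absolute constant $C_1$,
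$$
\pi_-(n\wedge p)\ge C_1\big(\log N+K_2/\sigma_{2-}^4\big).
$$

The norm bounds belong to the parameter space of Chen et al. No lower bound on the strength of $\Theta_{1*}$ is imposed.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and $T\ge288\pi_-^{-1}\log(np)$. Let $d=r+s-2K_2$ be the number of unshared directions. With probability at least $1-7N^{-2}$,*
$$
\|\bar\Theta_1-\Theta_{1*}\|_F^2\le C\,b^2\,\frac{dN+n+M_0^2}{\pi_-}+C\Big(M_1^2+\frac{\sigma_{1+}^4}{\sigma_{2-}^4}\Big)\frac{KN}{\pi_-}.
$$

The second term scales with the square of the signal and does not involve $b$. In the first, $dN+n+M_0^2$ replaces the $K_1N$ of Proposition 2.

Chen et al. expect sharing to change only constants. For weak signals it can do more. Take $K_1=K_2=r=s=1$, keep $b,M_0,M_2,\sigma_{2-}$ fixed, and let $p=n^2$ and $\sigma_{1+}^2\asymp M_1=n^{-3/4}$. Then $\|\Theta_{1*}\|_F^2\asymp n^{3/2}\asymp\rho_1$, so under uninformative missingness no estimator has vanishing relative error in the worst case. Theorem 3 gives squared error $O(n)$, and hence relative squared error $O(n^{-1/2})$.

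## 5 Discussion

The sample size condition, the initialization condition and the heterogeneity factor in (4) can all be avoided by a first-order method. Our results concern iteration (2), which needs a truncated SVD at each step. They do not decide whether the cheaper factorized iteration of Chen et al. has the same guarantees. We have not optimized the constants or run experiments.

The optimality statement concerns the total error (5) over the class of Assumption 1, which is larger than the class of Chen et al. We do not claim that the factor $\kappa^2\kappa_+^2$ in Theorem 1(ii), or the bound in Theorem 3, is sharp. Determining the exact rate under sharing is a natural next question.

## Appendix A. A Uniform Deviation Inequality

Throughout the appendices,
$$
\lambda=(N/\pi_-)^{1/2},\qquad\Gamma(D)=\lambda\|D\|_*+\lambda^2,\qquad\mathcal R(D)=\sum_{i,j}(|D_{ij}|-1)_+^2 .
$$
The matrix $\epsilon$ consists of independent uniform signs, independent of everything else. We use Chernoff's bound in the following form: a sum of independent $[0,1]$-valued variables with mean at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$.

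**Lemma 4.** *Let $a\in\mathbb R^{n\times p}$ have independent nonnegative entries with $\mathbb Ea_{ij}^2\le1/N$. Let $a'$ be a function of $a$ with $0\le a'_{ij}\le a_{ij}$, whose rows and columns have Euclidean norm at most one. Then $\mathbb P(\|\epsilon\circ a'\|_{\rm op}>C)\le N^{-3}$.*

*Proof.* The norm is at most $\sqrt N$, so we may assume that $N$ is large. Let $k=\lceil\log N\rceil$, and let $B$ be the symmetric dilation of $\epsilon\circ a'$. Give a walk in the complete bipartite graph the weight obtained by multiplying the entries of $a'$ along it. Then $\mathbb E_\epsilon{\rm tr}B^{2k}$ is the total weight of the closed walks of length $2k$ that use every edge an even number of times.

Read such a walk in order, cancelling a step against the last uncancelled step whenever it reverses that step. What remains is a closed nonbacktracking walk $\omega$ from the same vertex, possibly of length zero. It still uses every edge an even number of times.

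Each original step survives, opens a cancelled pair, or closes one. Given $\omega$ and these types, the walk is determined by the endpoints of the opening steps, and each cancelled pair contributes a squared entry of $a'$. Summing over those endpoints from last to first gives a factor of at most one each time. The walks that reduce to $\omega$ therefore have total weight at most $3^{2k}$ times the weight of $\omega$.

Suppose that $\omega$ has $v$ distinct vertices and $v-1+g$ distinct edges. Since $a'\le1$, its weight is at most the product of $a_e^2$ over these edges, which has mean at most $N^{-(v-1+g)}$. Number the vertices in order of first visit, and call the result the shape of $\omega$. Each shape arises from at most $N^v$ walks.

Exactly $g$ edges lead to an already visited vertex on their first use. A step into a new vertex is always followed by a step along an unused edge, because $\omega$ is closed and nonbacktracking. So the edges, in order of first use, split into $g$ runs whose interior vertices are new. Each run is specified by its two ends and its length, and it adds at most three to any degree. There are thus at most $(2k)^{3g}$ graphs, each carrying at most $(3g+1)^{2k}$ shapes.

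For large $N$ we have $(2k)^3/N\le e^{-k/2}$. Since also $3g+1\le24e^{g/8}$,
$$
\mathbb E\,{\rm tr}B^{2k}\le3^{2k}N\sum_{g\ge0}(3g+1)^{2k}\Big(\frac{(2k)^3}N\Big)^g\le72^{2k}N\sum_{g\ge0}e^{-gk/4}\le5N\,72^{2k}.
$$
Markov's inequality at level $72e^3$ completes the proof. ∎

**Lemma 5.** *Let $X\in\mathbb R^{n\times p}$ have independent entries with $\mathbb E|X_{ij}|^q\le A^q\pi_-^{1-q}$ for $q=2,\dots,18$. Suppose that, given a σ-field $\mathcal G$, the entries are independent and centered. Let $\phi_{ij}$ be $\mathcal G$-measurable 1-Lipschitz functions with $\phi_{ij}(0)=0$, and write $\phi(D)=(\phi_{ij}(D_{ij}))$. With probability at least $1-N^{-2}$, every $D\in\mathbb R^{n\times p}$ satisfies*
$$
\langle X,\phi(D)\rangle\le\frac{\|D\|_F^2}{32}+\frac{\mathcal R(\phi(D))}{32\pi_-}+C_A\Gamma(D),
$$
*where $C_A$ depends only on $A$.*

*Proof.* Constants here may depend on $A$. Put $a_{ij}=\pi_-|X_{ij}|/A$ and $\nu=N\pi_-$, so that $\mathbb Ea_{ij}^q\le\pi_-$.

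*Trimming.* For each of the $N$ rows and columns $u$, define
$$
\tau_u=\sup\Big\{t>0:\sum_{e\in u}(a_e\wedge t)^2\le2\nu\Big\}\in(0,\infty],\qquad m_u=\sum_{e\in u}(a_e-\tau_u)_+ .
$$
Chernoff's bound gives $\mathbb P(\tau_u<t)\le e^{-\nu/(3t^2)}$, so $\nu/\tau_u^2$ has bounded moments. With $v_e=a_e\min\{1,a_e^2/\nu\}$,
$$
m_u\le\sum_{e\in u}a_e\min\{1,a_e^2/\tau_u^2\}\le(1+\nu/\tau_u^2)\sum_{e\in u}v_e .
$$
For $q=1,\dots,16$ we have $\mathbb Ev_e^q\le\mathbb Ea_e^{q+2}/\nu\le1/N$. Expanding the power gives $\mathbb E(\sum_{e\in u}v_e)^{16}\le C$, and Cauchy–Schwarz gives $\mathbb Em_u^8\le C$.

Let $S=\sum_um_u^2$. Its row terms are independent, and so are its column terms. Hence $\mathbb ES\le CN$ and $\mathbb E(S-\mathbb ES)^4\le CN^2$. Since $(x-N)_+\le x^4/N^3$,
$$
\mathbb E(S-CN)_+\le C/N.\tag{6}
$$
Let $a'_{ij}$ be the minimum of $a_{ij}$ and the thresholds of its row and column, and put $a''=a-a'$. The rows and columns of $a'$ have squared norm at most $2\nu$. Also $\sum a''_{ij}\le N+S$ and $\sum(a''_{ij})^2\le S$.

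*Symmetrization.* For a constant $C_2$ chosen below, consider the convex function
$$
\Psi(x)=\sup_D\Big\{\langle x,\phi(D)\rangle-\frac{\|D\|_F^2}{32}-\frac{\mathcal R(\phi(D))}{32\pi_-}-C_2\lambda\|D\|_*\Big\}.
$$
Symmetrizing conditionally on $\mathcal G$ gives, for every constant $t$,
$$
\mathbb E(\Psi(X)-t)_+\le\mathbb E\big(\Psi(2A\pi_-^{-1}\epsilon\circ a)-t\big)_+ .
$$
For real $y$ we have $2Aa''_{ij}|y|\le2Aa''_{ij}+32A^2(a''_{ij})^2+(|y|-1)_+^2/32$. With $\xi=2A\pi_-^{-1}\epsilon\circ a'$, it follows that
$$
\Psi(2A\pi_-^{-1}\epsilon\circ a)\le\frac{C(N+S)}{\pi_-}+\Psi',\qquad\Psi'=\sup_D\Big\{\langle\xi,\phi(D)\rangle-\frac{\|D\|_F^2}{32}-C_2\lambda\|D\|_*\Big\}\ge0 .
$$

*Contraction.* For any function $F$ and fixed coefficients $c_{ij}$, replacing the 1-Lipschitz maps $\phi_{ij}$ by the identity does not decrease $\mathbb E_\epsilon\sup_D\{F(D)+\sum\epsilon_{ij}c_{ij}\phi_{ij}(D_{ij})\}$ (Meir and Zhang, 2003). Make this replacement in $\Psi'$, conditionally on $a$ and $\mathcal G$.

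The resulting supremum is zero when $\|\xi\|_{\rm op}\le C_2\lambda$. By Lemma 4 applied to $a/\sqrt{2\nu}$, this fails with probability at most $N^{-3}$ for a suitable $C_2$. The supremum never exceeds $8\|\xi\|_F^2\le CN^2/\pi_-$. Thus $\mathbb E\Psi'\le C/(N\pi_-)$.

Together with (6), this gives $\mathbb E(\Psi(X)-C\lambda^2)_+\le C\lambda^2/N^2$. Markov's inequality finishes the proof. ∎

## Appendix B. Proof of Theorem 1

### B.1 Two Deterministic Lemmas

**Lemma 6.** *Let $\ell\ge0$ be convex with a $(3/\pi_-)$-Lipschitz gradient, and let $\mathcal A$ be a closed set containing $0$ and $\Theta^\circ$. Suppose that a convex function $\psi$ and a number $\Lambda\ge0$ satisfy*
$$
\mathcal E(\Theta):=\ell(\Theta)-\ell(\Theta^\circ)+\psi(\Theta-\Theta^\circ)\ge\tfrac1{16}\|\Theta-\Theta^\circ\|_F^2\quad\text{for all }\Theta,
$$
$$
\psi(B-\Theta^\circ)\le\Lambda\|B-\Theta^\circ\|_F+\Lambda^2\quad\text{for all }B\in\mathcal A .
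$$
*Then the iterates (2) satisfy*
$$
\mathcal E(\Theta^T)\le(1-\pi_-/288)^T\{\ell(0)+\|\Theta^\circ\|_F^2\}+100\Lambda^2 .
$$

*Proof.* Write $\Theta=\Theta^t$ and $D=\Theta-\Theta^\circ$, and let $B$ be the projection in (2). Comparing $B$ with $\Theta^\circ$ and using convexity,
$$
\langle\nabla\ell(\Theta),B-\Theta\rangle+\tfrac1{48}\|B-\Theta\|_F^2\le\ell(\Theta^\circ)-\ell(\Theta)+\tfrac1{48}\|D\|_F^2 .
$$
Since $3\eta/(2\pi_-)=1/96$, smoothness gives
$$
\ell(\Theta^{t+1})-\ell(\Theta^\circ)\le(1-\eta)\{\ell(\Theta)-\ell(\Theta^\circ)\}+\eta\big\{\tfrac1{48}\|D\|_F^2-\tfrac1{96}\|B-\Theta\|_F^2\big\}.
$$
Convexity of $\psi$ gives
$$
\psi(\Theta^{t+1}-\Theta^\circ)\le(1-\eta)\psi(D)+\eta\big\{\Lambda\|B-\Theta\|_F+\Lambda\|D\|_F+\Lambda^2\big\}.
$$
Add these inequalities and use $\Lambda x\le x^2/96+24\Lambda^2$ twice:
$$
\mathcal E(\Theta^{t+1})\le(1-\eta)\mathcal E(\Theta)+\eta\big\{\tfrac1{32}\|D\|_F^2+49\Lambda^2\big\}\le(1-\eta/2)\mathcal E(\Theta)+49\eta\Lambda^2 .
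$$
Now iterate, noting that $\mathcal E(0)\le\ell(0)+\|\Theta^\circ\|_F^2+2\Lambda^2$ because $0\in\mathcal A$. ∎

**Lemma 7.** *For $|x|\le M_2$, $y\in\mathbb R$ and $\bar y=[y]_{M_2}$,*
$$
f(y)-f(x)-f'(x)[y-x]_4\ \ge\ \tfrac18(y-x)^2+\big(e^{-\bar y/2}-e^{-x/2}\big)^2 .
$$

*Proof.* Suppose first that $y-x\le4$. As $f'(x)<0$, the left side is at least $f(y)-f(x)-f'(x)(y-x)$. Because $1\le f''\le e^{M_2}$, this quantity dominates both $(y-x)^2/2$ and $\{f'(y)-f'(x)\}^2/(2e^{M_2})$. Average these two bounds and use
$$
|f'(y)-f'(x)|\ge|f'(\bar y)-f'(x)|=2e^{M_2/2}\,|e^{-\bar y/2}-e^{-x/2}| .
$$

Suppose next that $y-x>4$. Put $h=e^{(M_2-x)/2}\in[1,e^{M_2}]$ and $u=(y-M_2)_+$. The left side equals $f(y)+4h$. We have $f(y)\ge u^2/4$, since $f>0$ and $f(y)=4-2u+u^2/2$ when $u>0$. From $y-x\le u+2\log h$ and $\log^2h\le h$ we get $(y-x)^2/8\le u^2/4+h$. The last term on the right is at most $e^{-x}=h^2e^{-M_2}\le h$. ∎

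### B.2 The Missingness Pattern

Let $W_*=W(\Theta_{2*})$. Its entries have mean one and are at most $\pi_-^{-1}$. Put
$$
X_{ij}=-z_{ij}f'(z_{ij}\Theta_{2*,ij})=2e^{M_2/2}z_{ij}e^{-z_{ij}\Theta_{2*,ij}/2}.
$$
The identity $\sigma(\theta)e^{-\theta}=1-\sigma(\theta)$ gives $\mathbb EX_{ij}=0$ and $\mathbb EX_{ij}^2=4e^{M_2}=2/\pi_-$. Also $|X_{ij}|\le\pi_-^{-1}$. Apply Lemma 5 to $4X$ with $\phi_{ij}(x)=[x]_4/4$, for which the $\mathcal R$ term vanishes. It gives
$$
\sum_{i,j}X_{ij}[D_{ij}]_4\le\tfrac1{32}\|D\|_F^2+C\Gamma(D)\quad\text{for all }D .
$$

Sum Lemma 7 over $x=z_{ij}\Theta_{2*,ij}$ and $y=z_{ij}\Theta_{ij}$. On an observed entry, $W(\Theta)_{ij}=1+e^{-\bar y}$, and the map $t\mapsto\sqrt{1+t^2}$ is 1-Lipschitz. On an unobserved entry both weights vanish. With $D=\Theta-\Theta_{2*}$, we obtain for every $\Theta$
$$
\ell_2(\Theta)-\ell_2(\Theta_{2*})+C\Gamma(D)\ge\tfrac1{16}\|D\|_F^2+\big\|\sqrt{W(\Theta)}-\sqrt{W_*}\big\|_F^2 .
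$$

For $\Theta\in\mathcal A_{K_2+1}$ we have $\|D\|_*\le2\sqrt{K_2}\|D\|_F$. So Lemma 6 applies with $\psi=C\Gamma$ and $\Lambda^2=CK_2\lambda^2$. Moreover, $\ell_2(0)+\|\Theta_{2*}\|_F^2\le Cnp/\pi_-$. Writing $\Delta_W=\|\sqrt{\hat W}-\sqrt{W_*}\|_F^2$, we conclude that
$$
\|\hat\Theta_2-\Theta_{2*}\|_F^2+\Delta_W\le C\Big(1-\frac{\pi_-}{288}\Big)^T\frac{np}{\pi_-}+CK_2\lambda^2\le C\varepsilon_T^2 .\tag{7}
$$

### B.3 The Target Matrix

Apply Lemma 5 to $X_{ij}=\pm2(W_{*ij}-1)$ with $\phi_{ij}(x)=[x]_1^2/2$. For all $D$,
$$
\Big|\sum_{i,j}(W_{*ij}-1)[D_{ij}]_1^2\Big|\le\tfrac1{32}\|D\|_F^2+C\Gamma(D).\tag{8}
$$
Let $W$ be any nonnegative matrix with $\|\sqrt W-\sqrt{W_*}\|_F^2\le\Delta_W$. Entrywise, $W\ge W_*/2-(\sqrt W-\sqrt{W_*})^2$. Also $\sum[D_{ij}]_1^2\ge\|D\|_F^2/2-\mathcal R(D)$. Hence (8) implies
$$
\sum W_{ij}D_{ij}^2\ge\tfrac12\sum W_{*ij}[D_{ij}]_1^2-\Delta_W\ge\tfrac{15}{64}\|D\|_F^2-\tfrac12\mathcal R(D)-C\Gamma(D)-\Delta_W .\tag{9}
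$$

Rescaling $Y$ and $M_1$ rescales $\hat\Theta_1$ by the same factor, so assume that $b\vee M_1=1/4$. Split the weights as
$$
W'=\hat W\wedge2W_*,\qquad W''=\hat W-W'.
$$
Both are functions of $Z$. Inequality (9) applies to $W'$, and $\sum W''_{ij}\le2\Delta_W$ because $\hat W\le2W_*+2(\sqrt{\hat W}-\sqrt{W_*})^2$.

For the noise weighted by $W'$, use Lemma 5 with $X=2W_*\circ E$, with $\mathcal G$ generated by $Z$, and with $\phi_{ij}(x)=xW'_{ij}/(2W_{*ij})$, where $0/0=0$. For all $D$,
$$
\langle W'\circ E,D\rangle\le\frac{\|D\|_F^2}{32}+\frac{\mathcal R(D)}{32\pi_-}+C\Gamma(D).\tag{10}
$$

For the rest, recall that $\mathbb E\exp\{E_{ij}^2/(4b^2)\}\le\sqrt2$ when $b>0$. By Jensen's and Markov's inequalities, any $Z$-measurable $u_{ij}\in[0,1]$ satisfy
$$
\sum u_{ij}E_{ij}^2\le4b^2\Big(\sum u_{ij}+2\log N\Big)\tag{11}
$$
with probability at least $1-N^{-2}$. Taking $u=\pi_-W''$ gives $\sum W''_{ij}E_{ij}^2\le\Delta_W+\lambda^2$. Taking $u\equiv1$ gives $\ell_1(0;\hat W)\le Cnp/\pi_-$.

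Now let $D=\Theta-\Theta_{1*}$. The penalty in $\ell_1$ vanishes at $\Theta_{1*}$ and is at least $\mathcal R(D)/\pi_-$ at $\Theta$. Discarding the nonnegative terms $W''_{ij}(Y_{ij}-\Theta_{ij})^2$ and using (9) and (10),
$$
\begin{aligned}
\ell_1(\Theta;\hat W)-\ell_1(\Theta_{1*};\hat W)&\ge\tfrac12\sum W'_{ij}D_{ij}^2-\langle W'\circ E,D\rangle-\tfrac12\sum W''_{ij}E_{ij}^2+\frac{\mathcal R(D)}{\pi_-}\\
&\ge\tfrac1{16}\|D\|_F^2-C\Gamma(D)-\Delta_W .
\end{aligned}
$$
Lemma 6 applies with $\psi=C\Gamma+\Delta_W$ and $\Lambda^2=C(K_1\lambda^2+\Delta_W)$. With (7), this proves part (i). We used Lemma 5 four times and (11) twice, which accounts for the stated probability.

### B.4 The Factors

Suppose that $A_*$ has rank $k$, that $U_*$ is an orthonormal basis of its column space, and that $U$ holds the leading $k$ left singular vectors of $A$. The Eckart–Young theorem gives $\|(I-UU^\top)A\|_F\le\|A-A_*\|_F$. Therefore $\|(I-UU^\top)A_*\|_F\le2\|A-A_*\|_F$, and
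$$
\min_{O\text{ orthogonal}}\|U-U_*O\|_F^2\le2\|(I-UU^\top)U_*\|_F^2\le8\|A-A_*\|_F^2/\sigma_k^2(A_*).\tag{12}
$$

Put $\delta^2=\sum_m\|\hat\Theta_m-\Theta_{m*}\|_F^2$, $A_{m*}=\Theta_{m*}J$, $U_*=G_*/\sqrt n$ and $V_*=H_*/\sqrt p$. As $H_*$ is centered,
$$
\delta^2=\sum_m\big(\|\hat A_m-A_{m*}\|_F^2+p\|\hat\alpha_m-\alpha_{m*}\|_2^2\big).
$$
The matrix $(A_{1*}\ A_{2*})=G_*(L_{1*}\ L_{2*})\,{\rm diag}(R_{1*}^\top H_*^\top,R_{2*}^\top H_*^\top)$ has rank $r$. Its $r$-th singular value is at least $\sqrt{np}\,\sigma_+^2/(\kappa\kappa_+)$. The same holds for $(A_{1*}^\top\ A_{2*}^\top)$ with $s$ in place of $r$. By (12), there are orthogonal $O_G,O_H$ with
$$
np\,\sigma_+^4\big(\|U-U_*O_G\|_F^2+\|V-V_*O_H\|_F^2\big)\le16\kappa^2\kappa_+^2\delta^2 .\tag{13}
$$

Eckart–Young also gives $\|UU^\top\hat A_mVV^\top-A_{m*}\|_F\le3\delta$. The best rank-$K_m$ approximation of $UU^\top\hat A_mVV^\top$ is $\hat G\hat L_m\hat R_m^\top\hat H^\top$, which is therefore within $6\delta$ of $A_{m*}$.

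Let $\Phi$ stack $B=U\hat L_m$ above $B'=V\hat R_m$. Define $\Phi_*$ likewise from $B_*=U_*L_{m*}$ and $B'_*=V_*R_{m*}$. The two blocks of each matrix have equal Gram matrices, so expansion gives
$$
\|\Phi\Phi^\top-\Phi_*\Phi_*^\top\|_F^2=4\|BB'^\top-B_*B_*'^\top\|_F^2-2\|B^\top B_*-B'^\top B'_*\|_F^2\le\frac{144\,\delta^2}{np}.
$$
Lemma 5.4 of Tu et al. (2016) states that, for matrices with $k$ columns,
$$
\min_{O\text{ orthogonal}}\|\Phi-\Phi_*O\|_F^2\le\frac{\|\Phi\Phi^\top-\Phi_*\Phi_*^\top\|_F^2}{2(\sqrt2-1)\sigma_k^2(\Phi_*)} .
$$
Here $\sigma_{K_m}^2(\Phi_*)=2\sigma_{m-}^2$, so some orthogonal $O_m$ satisfies $np\,\sigma_{m+}^2\|\Phi-\Phi_*O_m\|_F^2\le C\kappa_+^2\delta^2$. Finally,
$$
\hat L_m-O_G^\top L_{m*}O_m=U^\top(B-B_*O_m)+(U-U_*O_G)^\top U_*L_{m*}O_m ,
$$
and $\hat R_m$ satisfies the analogous identity. Combining these with (13) yields $e^2(\hat\Xi)\le C\kappa^2\kappa_+^2\delta^2$. Part (ii) now follows from part (i). ∎

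## Appendix C. Proof of Proposition 2

Assume that $n\ge p$; otherwise exchange rows and columns in the construction. Let $q=\lfloor p/K_m\rfloor$. For $\Omega\in\{\pm1\}^{n\times K_m}$, form $\bar\Omega\in\mathbb R^{n\times p}$ from $q$ copies of $\Omega$ and zero columns. Its rank is at most $K_m$.

- For $m=1$, take $\Theta_1=\delta\bar\Omega$, $\Theta_2=-M_21_n1_p^\top$ and $\delta^2=\min\{M_1^2,b^2/(8q\pi_-)\}$. Laws that differ in one sign have Kullback–Leibler divergence at most $4q\pi_-\delta^2/b^2\le1/2$.
- For $m=2$, take $\Theta_1=0$, $\Theta_2=(\frac12-M_2)1_n1_p^\top+\delta\bar\Omega$ and $\delta^2=\min\{1/4,1/(8eq\pi_-)\}$. Since $\sigma'\le2e\pi_-$ on the relevant range, the divergence is at most $4eq\pi_-\delta^2\le1/2$.

Both families satisfy Assumption 1. Draw $\Omega$ uniformly. By Pinsker's inequality, any decoder gets each sign wrong with probability at least $1/4$. With probability at least $1/8$, it therefore gets at least one eighth of the signs wrong.

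Decode $\tilde\Theta_m$ by choosing the nearer candidate on each block of $q$ entries. Each wrong sign costs at least $q\delta^2$ in squared error. The total is then at least $nK_mq\delta^2/8\ge c\rho_m$, because $K_mq\ge p/2$. ∎

## Appendix D. Proof of Theorem 3

Rescale $Y$ so that $M_1=1/4$, and put $\varrho=\sigma_{1+}^2/\sigma_{2-}^2$. We work on the events of (7), (8), and (11) with $u\equiv1$. By the choice of $T$, the left side of (7) is at most $CK_2\lambda^2$.

*The weights.* By Chernoff's bound and Assumption 2, with probability at least $1-N^{-2}$ the row sums of $W_*$ are at most $2p$ and its column sums are at most $2n$. In terms of square roots, the two rescalings that define $\bar W$ are then projections onto convex sets containing $\sqrt{W_*}$. Hence $\|\sqrt{\bar W}-\sqrt{W_*}\|_F^2\le\Delta_W$, and (9) applies to $\bar W$.

*A comparison point.* Apply (12) to $\hat A_2$ and to its transpose. After rotating $G_*$ and $H_*$, and $L_{m*},R_{m*}$ accordingly, we can write $G_*=(G_a\ G_b)$ and $H_*=(H_a\ H_b)$. Here $G_a$ and $H_a$ span the column and row spaces of $A_{2*}$, and
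$$
\frac{\|\bar G-G_a\|_F^2}{n}\vee\frac{\|\bar H-H_a\|_F^2}{p}\le\zeta^2:=\frac{CK_2\lambda^2}{np\,\sigma_{2-}^4}\le\frac14 .
$$
We used that $G_a$ and $H_a$ lie in the convex sets defining $\bar G$ and $\bar H$. It follows that $\sigma_{K_2}(\bar G)\ge\sqrt n/2$ and $\sigma_{K_2}(\bar H)\ge\sqrt p/2$. Thus $P_{ii}\le4M_0/n$ and $Q_{jj}\le4M_0/p$. Define
$$
\Theta^\circ=(\bar G\ G_b)L_{1*}R_{1*}^\top(\bar H\ H_b)^\top+\alpha_{1*}1_p^\top,\qquad F=\Theta^\circ-\Theta_{1*}.
$$
Then $\Theta^\circ\in\bar{\mathcal A}$ and $\|\Theta^\circ\|_\infty\le2M_0\sigma_{1+}^2+M_1/2\le2M_1$. Moreover, $\|F\|_\infty\le1$, ${\rm rank}(F)\le2K$ and $\|F\|_F\le3\sigma_{1+}^2\sqrt{np}\,\zeta$. Hence $\|F\|_F^2\le C\varrho^2K\lambda^2$, and (8) gives
$$
\sum\bar W_{ij}F_{ij}^2\le2\sum W_{*ij}F_{ij}^2+2\Delta_W\le C(1+\varrho^2)K\lambda^2 .
$$

*Growth of the loss.* Let $D=\Theta-\Theta^\circ$ and $\xi=\bar W\circ E$. Using $F_{ij}D_{ij}\ge-D_{ij}^2/8-2F_{ij}^2$ and then (9),
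$$
\begin{aligned}
\ell_1(\Theta;\bar W)-\ell_1(\Theta^\circ;\bar W)&\ge\tfrac38\sum\bar W_{ij}D_{ij}^2-2\sum\bar W_{ij}F_{ij}^2-\langle\xi,D\rangle+\frac{\mathcal R(D)}{\pi_-}\\
&\ge\tfrac1{16}\|D\|_F^2-\psi(D),
\end{aligned}
$$
where $\psi(D)=\langle\xi,D\rangle+C\Gamma(D)+C(1+\varrho^2)K\lambda^2$ is convex.

*The noise.* Let $\Pi$ be the orthogonal projection onto the first two terms of (3). For $\Theta\in\bar{\mathcal A}$, the matrix $D$ has rank at most $2(r+1)\le6K$, and $D-\Pi D$ has rank at most $2d$. Therefore
$$
\langle\xi,D\rangle\le\big(\|\Pi\xi\|_F+\sqrt{2d}\,\|\xi\|_{\rm op}\big)\|D\|_F .
$$
We condition on $Z$, which fixes $\bar W$ and $\Pi$, and use two known bounds. Each holds with probability at least $1-N^{-2}$.

First, if the rows and columns of a fixed matrix $w$ have norm at most $w_0$, then
$$
\|w\circ E\|_{\rm op}\le Cb\big(w_0+\|w\|_\infty\sqrt{\log N}\big).
$$
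Bandeira and van Handel (2016) prove this in expectation for Gaussian entries. Gaussian concentration extends it to the moment of order $2\lceil\log N\rceil$. Symmetrization and comparison of even moments in the trace expansion extend that to sub-Gaussian entries, and Markov's inequality gives the stated form. For $w=\bar W$ we can take $w_0^2=2N/\pi_-$. Since $\log N\le N\pi_-$, we get $\|\xi\|_{\rm op}\le Cb\lambda$.

Second, a fixed linear map $\mathcal L$ satisfies $\|\mathcal LE\|_F^2\le b^2(2\|\mathcal L\|_F^2+6\|\mathcal L\|_{\rm op}^2\log N)$ (Hsu et al., 2012). For $\mathcal LE=\Pi(\bar W\circ E)$ we have $\|\mathcal L\|_{\rm op}\le\pi_-^{-1}$ and
$$
\|\mathcal L\|_F^2=\sum_{i,j}\bar W_{ij}^2\Big(\frac1p+P_{ii}Q_{jj}\Big)\le\frac{2np}{\pi_-}\Big(\frac1p+\frac{16M_0^2}{np}\Big).
$$
Since $\log N\le n\pi_-$, this gives $\|\Pi\xi\|_F^2\le Cb^2(n+M_0^2)/\pi_-$.

*Conclusion.* Lemma 6 applies on $\bar{\mathcal A}$ with
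$$
\Lambda^2=Cb^2(dN+n+M_0^2)/\pi_-+C(1+\varrho^2)K\lambda^2 .
$$
By (11), $\ell_1(0;\bar W)+\|\Theta^\circ\|_F^2\le C(1+b^2)np/\pi_-$, so the geometric term in Lemma 6 is at most $C\Lambda^2$. Thus $\|\bar\Theta_1-\Theta^\circ\|_F^2\le C\Lambda^2$. The triangle inequality with the bound on $\|F\|_F$, followed by undoing the scaling, proves the theorem. The events used fail with total probability at most $7N^{-2}$. ∎
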